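# Deterministic convergence of parameterized proximal-gradient algorithms to sparse local minimizers in $L_1/L_2$ signal recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Li proposed an $\ell_1/\ell_2$ penalty model for sparse recovery. They proved that their parameterized proximal-gradient algorithm (PPGA) and its monotone line search version converge to a stationary point. Such a point can be a dense saddle point. We show that a deterministic choice between two step sizes prevents the iterates from approaching saddle points, whatever the initial point. Unless the run lands exactly on a saddle point or converges to the boundary of the auxiliary ball, it converges R-linearly to a local minimizer whose number of nonzero entries is at most the rank of the sensing matrix. The rule uses no noise, damping or second derivatives, and it also applies to the nonmonotone line search. The result holds for almost every sensing matrix and every observation, apart from finitely many noise levels and, at each remaining level, finitely many penalty parameters. No step-size sequence fixed in advance gives this guarantee.

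## 1 Introduction

In compressed sensing one seeks a sparse vector $x\in\mathbb R^n$ from measurements $b\approx Ax$, where $A\in\mathbb R^{m\times n}$ and $m$ is usually much smaller than $n$. The ratio of the $\ell_1$ and $\ell_2$ norms is an attractive measure of sparsity because it is scale invariant. Zhang, Liu and Li [1] introduced the penalty model

$$
\min\Big\{Q(x):=\frac{\lambda\|x\|_1+\frac12(\|Ax-b\|-\epsilon)_+^2}{\|x\|}:\ 0<\|x\|\le d\Big\}. \tag{1}
$$

Here $\|\cdot\|$ is the Euclidean norm, $\lambda>0$ and $0\le\epsilon<\|b\|$. The radius $d$ ensures that a solution exists, and equals $10^7$ in their experiments.

They solve (1) by PPGA and by its monotone and nonmonotone line search versions, PPGA_ML and PPGA_NL. Their main theorem [1, Theorem 7] states that the first two converge to a stationary point and that accumulation points of the third are stationary. They observe linear convergence numerically but do not prove it.

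Rates for such methods usually come from Kurdyka–Łojasiewicz (KL) exponents. The exponent $1/2$ is known for the noiseless constrained $\ell_1/\ell_2$ model [2] and for a model with a polyhedral denominator [3]. The sharp exponent for piecewise linear-quadratic functions on a sphere is $3/4$ [4]. Such results do not tell whether the limit is a minimizer or whether it is sparse.

The saddle avoidance theorems for first-order methods that we know rely on randomness. Random initialization is used in [5], and in [6] with varying step sizes. For proximal methods it is combined with damping in [7], while [8] injects noise. Randomized steps are used for sparse optimization in [9]. The closest work in spirit is that of Chen, Li and Lu [10]. For smooth functions satisfying generic conditions, they show that random coordinates and random step sizes avoid strict saddles almost surely from every other initial point.

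We show that PPGA needs no randomness. Its linearizations at a saddle point depend on the step size, and a stable eigenvector for one step size never lies in the stable subspace for another. It therefore suffices to change the step size when consecutive increments have become almost parallel. Our results, collected in Theorem 4, are the following.

(i) Under an explicit generic condition on $(A,b)$, and outside the exceptional parameters, this rule makes all three algorithms converge to a local minimizer with at most $\operatorname{rank}A$ nonzero entries. The only alternatives are that the limit has norm $d$ or that an iterate is exactly a saddle point. We give conditions that exclude both. This is the main contribution.

(ii) For the same data, all three algorithms converge R-linearly with any admissible step sizes. For arbitrary data, the whole PPGA_NL sequence converges; this last part adapts the technique of [11].

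(iii) Step sizes fixed in advance cannot replace the rule. Neither the condition on the data nor the boundary alternative can simply be dropped.

Section 2 fixes notation and Section 3 studies the stationary points of (1). Section 4 describes the algorithms and the rule. Section 5 contains the convergence analysis, Section 6 gives examples, and Section 7 concludes.

## 2 Notation and preliminaries

For an index set $I$, let $A_I$ and $x_I$ denote the corresponding columns and entries, and let $A_i$ be the $i$th column. The *restriction* $x_{[I]}$ is obtained from $x$ by setting the entries outside $I$ to zero. Vectors supported in $I$ are identified with elements of $\mathbb R^I$. In estimates, $c$ denotes a positive constant that may change from line to line.

Let $\iota_D$ be the indicator function of $D=\{x:\|x\|\le d\}$, and put

$$
f=\lambda\|\cdot\|_1+\iota_D,\qquad r(x)=\|Ax-b\|,\qquad h=\tfrac12(r-\epsilon)_+^2,\qquad L=\|A\|^2 .
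$$

We set $Q=+\infty$ outside $D\setminus\{0\}$.

### 2.1 Subdifferential and KL property

By [1], $\nabla h$ is $L$-Lipschitz, $Q$ is lower semicontinuous and semialgebraic, and its Fréchet subdifferential on its domain is

$$
\partial Q(x)=\frac1{\|x\|}\Big(\partial f(x)+\nabla h(x)-Q(x)\frac{x}{\|x\|}\Big). \tag{2}
$$

This is also the limiting subdifferential. Each sublevel set of $Q$ is compact and excludes $0$, so $Q$ is Lipschitz on it.

A point $x$ is *stationary* if $0\in\partial Q(x)$. A *saddle point* is a stationary point with $\|x\|<d$ that is not a local minimizer.

The function $Q$ has *KL exponent* $\theta\in[1/2,1)$ at $\bar x$ if

$$
\operatorname{dist}(0,\partial Q(x))\ge c\,(Q(x)-Q(\bar x))^\theta
$$

for all $x\in\operatorname{dom}Q$ near $\bar x$ with $Q(x)>Q(\bar x)$. Being semialgebraic, $Q$ has some such exponent at every point of its domain [12]. By a finite covering, $\theta$ and $c$ can be chosen uniformly near a compact set on which $Q$ is constant.

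### 2.2 Semialgebraic sets

We use the following facts from [13].

- Semialgebraic maps do not increase dimension, and discrete semialgebraic sets are finite.
- The zeros of a nonzero rational function of two variables form a set of dimension at most one.
- A planar semialgebraic set of dimension at most one meets all but finitely many horizontal lines in finite sets.
- The critical values of a smooth semialgebraic map into $\mathbb R^k$ form a set of dimension less than $k$ (Sard's theorem).

## 3 Stationary points of the model

### 3.1 A condition on the data

**Assumption 1.** For every nonempty $I$ and every $\sigma\in\{\pm1\}^I$:

(i) $A_I\sigma\neq0$;

(ii) the nonzero eigenvalues of $A_I^TA_I$ are simple;

(iii) no eigenspace of $A_I^TA_I$ is orthogonal to both $\sigma$ and $A_I^Tb$.

**Proposition 1.** (i) Suppose that the rows of $A$ are independent, and that each lies in any given proper linear subspace with probability zero. Then, almost surely, Assumption 1 holds for all $b$ outside finitely many hyperplanes.

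(ii) For Lebesgue almost every $A$, Assumption 1 holds for every $b$.

*Proof.* (i) Clearly $A_I\sigma\ne0$ almost surely. To prove simplicity, add the rows of $A_I$ one at a time. Suppose that the current Gram matrix $H$ has simple nonzero eigenvalues. The next row $y^T$ is almost surely orthogonal to none of the corresponding eigenvectors. A multiple nonzero eigenvalue of $H+yy^T$ would have an eigenvector orthogonal to $y$. That vector would be an eigenvector of $H$ with the same eigenvalue, a contradiction.

If $m\ge|I|$, then $\ker A_I=\{0\}$ almost surely. Otherwise $\sigma$ and the rows of $A_I$ are almost surely linearly independent, so $\sigma\not\perp\ker A_I$. Finally, an eigenvector $v$ with nonzero eigenvalue is orthogonal to $A_I^Tb$ only if $b\perp A_Iv$.

(ii) Take $A$ standard Gaussian and use (i). By orthogonal invariance, the probability that a given unit vector is orthogonal to some eigenspace of $A_I^TA_I$ does not depend on the vector. Averaging over the sphere shows that it is zero. Apply this to $\sigma/\|\sigma\|$. ∎

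Item (i) covers the random oversampled DCT matrices of [1], because a nontrivial combination of cosines with distinct positive frequencies has finitely many zeros in $[0,1]$.

### 3.2 Regular parameters

Fix $(I,\sigma)$. Its *face* is the set of vectors with support $I$ and signs $\sigma$. For $x\in\mathbb R^I$, put

$$
H=A_I^TA_I,\qquad p=A_I^Tb,\qquad w=Hx-p,\qquad t=1-\epsilon/r,
$$

$$
\tilde h=\tfrac12(r-\epsilon)^2,\qquad \Phi(x)=\frac{\lambda\sigma^Tx+\tilde h(x)}{\|x\|}.
$$

When $\epsilon=0$, we set $t=1$ and omit all terms with the factor $\epsilon$.

The function $\Phi$ is smooth near every $x\neq0$ with $r(x)\ge\epsilon$. On the part of the face in $D$ we have $Q\le\Phi$, with equality where $r\ge\epsilon$. At points with $r\ge\epsilon$,

$$
\nabla\tilde h=\nabla_Ih=tw,\qquad U:=\nabla^2\tilde h=tH+\frac{\epsilon}{r^3}ww^T,\qquad 0\preceq U\preceq H. \tag{3}
$$

The last inequality follows from $ww^T\preceq r^2H$.

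Call a point with $r\ge\epsilon$ a *free critical point* if it is critical for $\Phi$. Call it a *spherical critical point* if it is critical for the restriction of $\Phi$ to $\|x\|=d$. In both cases

$$
\lambda\sigma+tw=\nu x \tag{4}
$$

for some $\nu$. At a free critical point, $\nu=\Phi(x)/\|x\|$ and

$$
\|x\|\nabla^2\Phi(x)=B:=U-\nu P,\qquad P:=\mathrm{Id}-xx^T/\|x\|^2. \tag{5}
$$

**Definition 1.** The pair $(\lambda,\epsilon)$ is *regular* if the following hold for every $(I,\sigma)$.

(R1) The Hessian is nonsingular at every free critical point, and so is the Hessian on the sphere at every spherical critical point.

(R2) At every free critical point, $|\nabla_ih(x)|\ne\lambda$ for all $i\notin I$.

(R3) At every free critical point, the nonzero eigenvalues of $U$ are simple and no eigenspace of $U$ is orthogonal to $x$.

The next proof combines Sard's theorem with the secular-equation parametrization familiar from trust-region subproblems.

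**Theorem 1.** Let Assumption 1 hold and fix $d$. There is a finite set $\mathcal E\subset(0,\|b\|)$ such that, for each $\epsilon\in[0,\|b\|)\setminus\mathcal E$, the pair $(\lambda,\epsilon)$ is regular for all but finitely many $\lambda>0$.

*Proof.* Call a set of pairs *negligible* if its section at $\epsilon$ is finite for $\epsilon=0$ and for all but finitely many $\epsilon>0$. Finite unions of negligible sets are negligible. So are semialgebraic subsets of $\{\epsilon>0\}$ of dimension at most one. It therefore suffices to treat one $(I,\sigma)$.

*Step 1: critical points with $t=0$.* Here $r=\epsilon>0$, and (4) gives $x=s\sigma$ with $s\neq0$ and $\nu\ne0$. We discard the positive values $\epsilon=r(s\sigma)$ for which

- $\|s\sigma\|=d$, or
- $\sigma^Tw=0$, or
- $|I|\ge2$ and $w\in\mathbb R\sigma$.

The second condition holds for only one $s$, since $\sigma^TH\sigma>0$. If the third held for two values of $s$, then $H\sigma,p\in\mathbb R\sigma$. The vector $\sigma$ would be an eigenvector with a simple nonzero eigenvalue, and another eigenspace would violate Assumption 1(iii). So only finitely many $\epsilon$ are discarded.

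For the remaining $\epsilon$, only free critical points with $t=0$ occur. At these, $U=ww^T/r^2$, and (R2) and (R3) hold. If $Bv=0$, then $x^TBv=0$ gives $w^Tv=0$. Hence $Pv=0$, and $v=0$ because $w^Tx\ne0$. This proves (R1) for these points.

*Step 2: reduction to two variables.* From now on $t>0$. With $\mu=\nu/t$ and $\tau=\lambda/t>0$, equation (4) becomes

$$
(H-\mu\,\mathrm{Id})x=p-\tau\sigma. \tag{6}
$$

At a free critical point, multiplying (4) by $x^T$ gives $tw^Tx=\tilde h=t^2r^2/2$. Since $2w^Tx=r^2+\|A_Ix\|^2-\|b\|^2$, we obtain

$$
2w^Tx=tr^2,\qquad \|A_Ix\|^2+\epsilon r=\|b\|^2. \tag{7}
$$

Let $\mathcal T$ be the set of real $\tau$ for which $p-\tau\sigma$ is orthogonal to an eigenspace of $H$. It is finite by Assumption 1(iii).

Suppose that $\mu$ is an eigenvalue of $H$. Then $\tau\in\mathcal T$, which leaves finitely many $\lambda$ when $\epsilon=0$. Also $\mu\ne0$, because $p\perp\ker H$ and (6) would otherwise give $\sigma\perp\ker H$. So $\mu$ is simple and $x$ lies on one of finitely many lines.

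For a free critical point with $\epsilon>0$, the pair $(x,\tau)$ determines $\epsilon$ by (7), and then $\lambda=t\tau$. These pairs $(\lambda,\epsilon)$ form a set of dimension at most one. For spherical critical points there are finitely many $x$, hence finitely many $\lambda$ for each $\epsilon$.

We may thus assume that $\mu$ is not an eigenvalue and that

$$
x=X(\mu,\tau):=(H-\mu\,\mathrm{Id})^{-1}(p-\tau\sigma).
$$

*Step 3: two curves.* Let

$$
\Gamma_1=\{(\mu,\tau):\|A_IX\|=\|b\|\},\qquad \Gamma_2=\{(\mu,\tau):\|X\|=d\}.
$$

Free critical points with $\epsilon=0$ correspond to points of $\Gamma_1$, and spherical critical points to points of $\Gamma_2$. Write either equation as $\|MX\|=\varrho$, with $M=A_I$ or $M=\mathrm{Id}$. For each $\mu$, the function $\|MX\|^2$ is quadratic in $\tau$, with positive leading coefficient by Assumption 1(i).

Let $c_0,c_1$ be rational functions of $\mu$ with finite limits at infinity, the limit of $c_1$ being nonzero. We claim that $c_1\tau-c_0$ has finitely many zeros on either curve. Indeed, the rational function $\|MX(\mu,c_0/c_1)\|^2$ tends to $0$ at infinity, so it equals $\varrho^2$ for only finitely many $\mu$. Moreover $c_1$ has finitely many zeros, and each $\mu$ gives at most two points of the curve.

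Apply the claim to $\mu^2\partial_\tau\|MX\|^2$, for which $c_1\to2\|M\sigma\|^2$. Outside a finite set, each curve is therefore smooth, and its tangent vectors are those along which $\langle MX,M\dot X\rangle=0$. A finite subset of a curve contributes only finitely many $\lambda$ for each $\epsilon$.

*Step 4: condition (R1).* If the Hessian is singular, there are $v\ne0$ and $\dot\nu\in\mathbb R$ with $(U-\nu\,\mathrm{Id})v=\dot\nu x$. In addition, $x^TUv=0$ in the free case and $x^Tv=0$ in the spherical case. Define

$$
\dot t=\epsilon w^Tv/r^3,\qquad \dot\tau=-\tau\dot t/t,\qquad \dot\mu=(\dot\nu-\mu\dot t)/t .
$$

From $Uv=tHv+\dot tw$ and $w=\mu x-\tau\sigma$ we get $(H-\mu\,\mathrm{Id})v=\dot\mu x-\dot\tau\sigma$. Hence $v$ is the derivative of $X$ in the direction $(\dot\mu,\dot\tau)$, which must be nonzero. In this direction, with $\epsilon$ fixed, the function $\tau(1-\epsilon/r(X))$ has derivative $t\dot\tau+\tau\dot t=0$.

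In the spherical case, and in the free case with $\epsilon=0$, this direction is tangent to the relevant curve. Thus $\lambda$ is a critical value of a semialgebraic function on that curve. There are finitely many such values for each $\epsilon$.

In the free case with $\epsilon>0$, define on $\{r(X)>0\}$

$$
E=\frac{\|b\|^2-\|A_IX\|^2}{r(X)},\qquad \Lambda=\tau\Big(1-\frac E{r(X)}\Big).
$$

By (7), $(\lambda,\epsilon)=(\Lambda,E)(\mu,\tau)$ and

$$
0=x^TUv=t\Big(x^THv+\frac{\epsilon\,w^Tv}{2r}\Big)=-\frac{tr}{2}\dot E .
$$

So $\dot E=0$, and then $\dot\Lambda=0$. Hence $(\lambda,\epsilon)$ is a critical value of $(\Lambda,E)$. These values form a set of dimension at most one.

*Step 5: conditions (R2) and (R3).* Condition (R2) fails only where one of the functions $\tau\pm A_i^T(A_IX-b)$ vanishes. Each has the form considered in Step 3. It therefore has finitely many zeros on $\Gamma_1$, which settles $\epsilon=0$. Its zero set in the plane has dimension at most one, and so does the image of that set under $(\Lambda,E)$. This settles $\epsilon>0$.

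If $\epsilon=0$, then $U=H$, and (R3) holds whenever $\tau\notin\mathcal T$.

Let $\epsilon>0$, and put $s=\min\{|I|,\operatorname{rank}H+1\}$. Since $\ker U=\ker H$, the matrix $U$ has at most $s$ distinct eigenvalues, with equality exactly when its nonzero eigenvalues are simple. The dimension of $\operatorname{span}\{U^ix:i\ge0\}$ is the number of eigenspaces not orthogonal to $x$. So (R3) holds exactly when $x,Ux,\dots,U^{s-1}x$ are linearly independent.

After substituting $x=X$ and $\epsilon=E$, their Gram determinant is rational in $(\mu,\tau)$, because $r^2$ and $E/r$ are. It is nonzero at any point of $\Gamma_1$ with $r>0$ and $\tau\notin\mathcal T$, since $U=H$ there.

Such a point exists. For large $\mu$ we have $\|A_IX\|<\|b\|$ for all $\tau\in\mathcal T\cup\{0\}$. The equation of $\Gamma_1$ then has two roots $\tau\notin\mathcal T$, and at most one of them gives $A_IX=b$.

Thus the determinant vanishes on a set of dimension at most one. Taking its image under $(\Lambda,E)$ completes the proof. ∎

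### 3.3 Consequences of regularity

The sparsity argument in the next lemma parallels the one for $\ell_1-\ell_2$ minimization in [14].

**Lemma 1.** Let $(\lambda,\epsilon)$ be regular. Let $\bar x$ have support $I$ and signs $\sigma$, with $0<\|\bar x\|<d$.

(i) If $\bar x$ is stationary, then $|\nabla_ih(\bar x)|<\lambda$ for $i\notin I$.

(ii) If $r(\bar x)<\epsilon$, then $\bar x$ is stationary exactly when it is a positive multiple of $\sigma$. In that case it is a saddle point exactly when $|I|\ge2$.

(iii) There are finitely many saddle points with $r\ge\epsilon$. At each of them, $B$ has a negative eigenvalue and $|I|\geq2$.

(iv) If $\bar x$ is a local minimizer, then $A_I$ is injective. Moreover, $\bar x$ is a strict local minimizer or a 1-sparse global minimizer.

*Proof.* By (2), stationarity means that $\lambda\sigma+\nabla_Ih(\bar x)=\nu\bar x$ with $\nu=Q(\bar x)/\|\bar x\|>0$, and that $|\nabla_ih(\bar x)|\le\lambda$ for $i\notin I$. Item (i) follows from (R2), or from $\nabla h(\bar x)=0$ if $r(\bar x)<\epsilon$.

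If $r(\bar x)<\epsilon$, then $Q=\lambda\|\cdot\|_1/\|\cdot\|$ near $\bar x$. Item (ii) follows from the Cauchy–Schwarz inequality and the global bound $Q\ge\lambda$. Item (iv) also follows in this case, since $A\bar x\ne0$.

Now let $\bar x$ be stationary with $r(\bar x)\ge\epsilon$. It is a free critical point. By (R1), these points form a discrete semialgebraic set, which is finite. If $B$ is not positive definite, it has a negative eigenvalue by (R1). Then $P\ne0$, so $|I|\ge2$. Since $Q\le\Phi$ on the face, with equality at $\bar x$, the point is a saddle point.

Suppose that $B\succ0$. Then $U\succ0$, so $A_I$ is injective by (3). If $t=0$, then $U$ has rank one. Hence $|I|=1$ and $Q(\bar x)=\lambda$, the global minimum.

If $t>0$, then $\bar x$ is a strict local minimizer on its face. For $x\in\mathbb R^n$ near $\bar x$,

$$
Q(x)=\frac{\lambda\|x-x_{[I]}\|_1}{\|x\|}+\Psi(x),\qquad \Psi(x):=\frac{\lambda\sigma^Tx_I+h(x)}{\|x\|}. \tag{8}
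$$

The function $\Psi$ is $C^1$, and (i) gives $|\nabla_i\Psi(\bar x)|<\lambda/\|\bar x\|$ for $i\notin I$. Therefore $Q(x)\ge Q(x_{[I]})+c\|x-x_{[I]}\|_1$ near $\bar x$, and $\bar x$ is a strict local minimizer. ∎

**Lemma 2.** If $(\lambda,\epsilon)$ is regular, then $Q$ has KL exponent $1/2$ at every $\bar x\in\operatorname{dom}Q$.

*Proof.* Partition $\operatorname{dom}Q$ according to the face, according to whether $\|x\|=d$, and according to whether $r(x)\ge\epsilon$. It suffices to treat one piece whose closure contains $\bar x$.

Let $\operatorname{grad}\Psi$ be the gradient of the function in (8) along $\mathbb R^I$, or along its sphere of radius $d$ if the piece lies there. By (2), $\operatorname{dist}(0,\partial Q(x))\ge\|\operatorname{grad}\Psi(x)\|$ on the piece. The KL inequality is immediate if $\operatorname{grad}\Psi(\bar x)\ne0$, so assume that this gradient vanishes.

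If $r\ge\epsilon$ on the piece, then $\Psi$ and $\Phi$ have the same values and gradients there and at $\bar x$. By (R1), $\|\operatorname{grad}\Psi(x)\|\ge c\|x-\bar x\|$, whereas $Q(x)-Q(\bar x)=O(\|x-\bar x\|^2)$. This gives the inequality.

If $r<\epsilon$ on the piece, then $h(\bar x)=0$ and $\nabla h(\bar x)=0$. So $\bar x$ is a positive multiple of $\sigma$. Hence $Q(x)\le\lambda\sqrt{|I|}=Q(\bar x)$ on the piece, and there is nothing to prove. ∎

## 4 Parameterized proximal-gradient algorithms with step switching

### 4.1 The algorithms

For $x\in\operatorname{dom}Q$ and $\alpha>0$, let

$$
T_\alpha(x)=\operatorname*{argmin}_y\Big\{f(y)-Q(x)\|y\|+\langle\nabla h(x),y-x\rangle+\frac{\|y-x\|^2}{2\alpha}\Big\}.
$$

Fix $0<\underline\alpha<\bar\alpha$, $a>0$, $\eta\in(0,1)$ and an integer $N\ge0$. Write

$$
C_k=Q(x^k),\qquad R_k=\max_{[k-N]_+\le i\le k}C_i,\qquad \Delta_k=x^{k+1}-x^k .
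$$

Iteration $k$ of the line search algorithm of [1] starts from a *trial step* $\alpha_{k,0}\in[\underline\alpha,\bar\alpha]$. It takes the first $\alpha_k\in\{\alpha_{k,0},\eta\alpha_{k,0},\dots\}$ for which the selected point $x^{k+1}\in T_{\alpha_k}(x^k)$ satisfies

$$
C_{k+1}\le R_k-\tfrac a2\|\Delta_k\|^2. \tag{9}
$$

This is PPGA_ML if $N=0$, and PPGA_NL if $N>0$.

We record three properties of any $y\in T_\alpha(x)$. Comparing $y$ with $x$ in the subproblem and applying the descent lemma gives, as in [1],

$$
f(y)+h(y)+\tfrac12(1/\alpha-L)\|y-x\|^2\le Q(x)\|y\|. \tag{10}
$$

If $y\ne0$, first-order optimality gives

$$
(x-y)/\alpha-\nabla h(x)+Q(x)\,y/\|y\|\in\partial f(y). \tag{11}
$$

If $\|y\|<d$ and $y$ has at least two nonzero entries, then second-order optimality within its face, in a direction orthogonal to $y$, gives

$$
\alpha Q(x)\le\|y\|. \tag{12}
$$

By (10), any step $\alpha_k\le\hat\alpha:=\min\{\bar\alpha,1/(L+ad)\}$ is accepted and satisfies

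$$
C_{k+1}\le C_k-\tfrac a2\|\Delta_k\|^2. \tag{13}
$$

In particular, $\inf_k\alpha_k>0$. PPGA itself uses steps in $[\underline\alpha,\bar\alpha]\subset(0,1/L)$ without line search. It is the special case $N=0$, $a=(1/\bar\alpha-L)/d$, in which $\hat\alpha=\bar\alpha$.

A *run* is a sequence generated by any of the three algorithms from any $x^0\in\operatorname{dom}Q$.

### 4.2 The switching rule

Choose any two distinct numbers $\beta_1,\beta_2\in[\underline\alpha,\hat\alpha]$.

> **Switching rule.** For $j=1,2,\dots$, perform the following cycle.
>
> **Phase 0.** Take finitely many iterations, possibly none, with arbitrary trial steps.
>
> **Phase 1.** Use the trial step $\beta_1$ until two consecutive increments $\Delta,\Delta'$ of this phase satisfy
> $$\langle\Delta,\Delta'\rangle\ge(1-1/j)\,\|\Delta\|\,\|\Delta'\|. \tag{14}$$
>
> **Phase 2.** Take $j$ iterations with the trial step $\beta_2$.

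The rule only selects steps that are already allowed in [1], at an extra cost of $O(n)$ operations per iteration. Phase 0 leaves room for Barzilai–Borwein steps.

We also allow the trial step in Phase $i\in\{1,2\}$ to be $\beta_i+\zeta_k\in[\underline\alpha,\hat\alpha]$, where $\zeta_k\to0$. These offsets may all be zero. They are useful only for Theorem 4(iv).

## 5 Convergence analysis

We first prove convergence and its rate for arbitrary trial steps. We then show that the switching rule excludes asymptotic convergence to saddle points, and that landing on one is exceptional.

### 5.1 Sequential convergence and its rate

The treatment of the nonmonotone window below follows the idea of Qian, Tao, Pan and Qi [11].

**Theorem 2.** Every run has finite length and converges to a stationary point $x^\star$, and $R_k\downarrow Q(x^\star)$. If $(\lambda,\epsilon)$ is regular, the convergence is R-linear.

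*Proof.* By (9), $R_k$ is nonincreasing, so the run stays in a sublevel set of $Q$. Relations (2), (10) and (11), together with the Lipschitz continuity of $Q$ on that set, give

$$
C_{k+1}\le C_k+c\|\Delta_k\|^2,\qquad \operatorname{dist}(0,\partial Q(x^{k+1}))\le c\|\Delta_k\|. \tag{15}
$$

Put $K=N+1$, $R_\infty=\lim R_k$, $e_k=R_k-R_\infty$ and $s_k=(e_k-e_{k+K})^{1/2}$. Choose $l=l(k)\in[k+1,k+K]$ with $C_l=R_{k+K}$. For $k\le i<l$, (9) and (15) yield

$$
\tfrac a2\|\Delta_i\|^2\le R_k-C_{i+1}\le s_k^2+c\sum_{i<i'<l}\|\Delta_{i'}\|^2 .
$$

Backward induction over these at most $K$ indices gives $\|\Delta_i\|\le cs_k$. In particular,

$$
\|\Delta_k\|\le cs_k,\qquad \operatorname{dist}(0,\partial Q(x^{l}))\le cs_k .
$$

The points $x^{l(k)}$ approach the compact set $\{Q=R_\infty\}$. The uniform KL inequality therefore gives $e_{k+K}^\theta\le cs_k$ for large $k$. By concavity,

$$
s_{k+K}^2\le\frac{e_{k+K}^\theta}{1-\theta}\big(e_{k+K}^{1-\theta}-e_{k+2K}^{1-\theta}\big),
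$$

and hence $2s_{k+K}\le s_k+c\,(e_{k+K}^{1-\theta}-e_{k+2K}^{1-\theta})$. Summation shows that $\sum_ks_k<\infty$. So the run has finite length. Its limit is stationary by (15), and $R_\infty=Q(x^\star)$ by continuity.

For regular parameters, Lemma 2 allows $\theta=1/2$. Then $e_{k+K}\le c(e_k-e_{k+K})$. Thus $e_k$ and $\|\Delta_k\|$ decay geometrically, and so does $\|x^k-x^\star\|$. ∎

### 5.2 Saddle points are not approached

Let $(\lambda,\epsilon)$ be regular, and let $\bar x$ be a saddle point with $r(\bar x)\ge\epsilon$. Take $U,P,\nu,B$ at $\bar x$. For $0<\beta<1/L$, define on $\mathbb R^I$

$$
S_\beta=\mathrm{Id}-\beta U\succ0,\qquad W_\beta=S_\beta^{-1}(\mathrm{Id}-\beta\nu P)=\mathrm{Id}+\beta S_\beta^{-1}B .
$$

The matrix $W_\beta$ describes the linearized iteration run backward. It is self-adjoint for the inner product $\langle\cdot,S_\beta\,\cdot\rangle$, and $1$ is not an eigenvalue. By Sylvester's law of inertia, it has as many eigenvalues below $1$ as $B$ has negative eigenvalues. If $\beta\nu\le1$, all its eigenvalues are nonnegative.

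The following lemma is the key step. It uses the fact that $\mathrm{Id}-P$ has rank one.

**Lemma 3.** Let $\beta_1\ne\beta_2$ lie in $(0,1/L)$, with $\beta_2\nu\le1$. Let $v$ be an eigenvector of $W_{\beta_1}$ with eigenvalue greater than $1$. Then $W_{\beta_2}$ has an eigenvector $y$, with eigenvalue in $[0,1)$, such that $\langle y,S_{\beta_2}v\rangle\ne0$.

*Proof.* If $W_\beta z=\omega z$, then

$$
\beta Bz=(\omega-1)S_\beta z. \tag{16}
$$

If in addition $z\perp\bar x$ and $\omega\ne0$, then $Pz=z$, and so

$$
\beta Uz=\Big(1-\frac{1-\beta\nu}{\omega}\Big)z. \tag{17}
$$

For $\omega>1$ the factor in (17) is positive. Hence (R3) implies that $\langle v,\bar x\rangle\ne0$.

Let $Y\ne\{0\}$ be the span of the eigenvectors of $W_{\beta_2}$ with eigenvalue below $1$. Suppose that $\langle y,S_{\beta_2}v\rangle=0$ for every such eigenvector $y$. Applying (16) to $y$ gives $\langle y,Bv\rangle=0$. Applying it to $v$ then gives $\langle y,S_{\beta_1}v\rangle=0$. Since $\beta_1\ne\beta_2$,

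$$
\langle y,v\rangle=\langle y,Uv\rangle=0 .
$$

Consequently,

$$
0=\langle y,Bv\rangle=\nu\,\langle y,\bar x\rangle\langle v,\bar x\rangle/\|\bar x\|^2 .
$$

Thus $Y$ is orthogonal to $v$, to $Uv$ and to $\bar x$.

*Case $\beta_2\nu<1$.* Here $W_{\beta_2}$ is invertible. By (17) and (R3), $Y\subseteq\ker U\cap\bar x^\perp$. In particular $\ker U\ne\{0\}$, and (R3) gives $\dim Y<\dim\ker U$. But $B$ is nonsingular and its quadratic form is nonpositive on $\ker U$. So $B$ has at least $\dim\ker U$ negative eigenvalues, a contradiction.

*Case $\beta_2\nu=1$.* Here $\bar x^\perp\subseteq\ker W_{\beta_2}\subseteq Y$. Hence $v,Uv\in\mathbb R\bar x$, and $\bar x$ is an eigenvector of $U$. Its eigenvalue is nonzero because $U\bar x=B\bar x\neq0$, and it is therefore simple. Since $|I|\ge2$, another eigenspace is orthogonal to $\bar x$. This contradicts (R3). ∎

**Theorem 3.** Let $(\lambda,\epsilon)$ be regular. If a run follows the switching rule and none of its iterates is a saddle point, then its limit is not a saddle point.

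*Proof.* Suppose that the limit $\bar x$ is a saddle point, with support $I$ and signs $\sigma$. Then $|I|\ge2$ by Lemma 1. Put $\bar Q=Q(\bar x)$ and $\xi^k=x^k-\bar x\ne0$.

*Step 1: reduction to the smooth function $\Phi$.* For $i\notin I$, the $i$th entry of the left side of (11) along the run tends to $-\nabla_ih(\bar x)$. This limit has modulus less than $\lambda$ by Lemma 1(i). Hence, for large $k$, the point $x^k$ lies in the face of $\bar x$ and has norm less than $d$.

Call $k$ *protected* if iterations $k,\dots,k+N$ all belong to Phase 1 or 2. There are infinitely many protected indices, whether or not every Phase 1 ends. For a protected $k$, (13) and Theorem 2 give

$$
C_k\ge C_{k+1}=R_{k+N+1}\ge\bar Q. \tag{18}
$$

We claim that $r(x^k)\ge\epsilon$ for all large protected $k$. Otherwise $r(\bar x)\le\epsilon$, so stationarity makes $\bar x$ a multiple of $\sigma$, and $\bar Q=\lambda\sqrt{|I|}$. For a large protected $k$ with $r(x^k)<\epsilon$, inequality (18) then gives $\|x^k\|_1\ge\sqrt{|I|}\,\|x^k\|$. So $x^k$ is a positive multiple of $\sigma$. By Lemma 1(ii) it is a saddle point, contrary to the hypothesis.

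Thus $r(\bar x)\ge\epsilon$, and the matrices $W_\beta$ are defined. If infinitely many iterations belong to Phase $i\in\{1,2\}$, passing to the limit in (12) gives

$$
\beta_i\nu\le1. \tag{19}
$$

*Step 2: rescaled limits.* For large protected $k$, (5) gives

$$
C_k-\bar Q=\frac{\langle B\xi^k,\xi^k\rangle}{2\|\bar x\|}+o(\|\xi^k\|^2). \tag{20}
$$

Together with (13) and (18), this yields $\|\xi^{k+1}\|\le c\|\xi^k\|$. On $I$, relation (11) reads

$$
x^{k+1}-\alpha_kC_k\frac{x^{k+1}}{\|x^{k+1}\|}=x^k-\alpha_k\big(\lambda\sigma+\nabla\tilde h(x^k)\big).
$$

Expanding at $\bar x$ and using (4) and (20), we obtain

$$
(\mathrm{Id}-\alpha_k\nu P)\xi^{k+1}=(\mathrm{Id}-\alpha_kU)\xi^k+O(\|\xi^k\|^2). \tag{21}
$$

Consider indices $k_j\to\infty$ such that, for each fixed $i\ge0$, the index $k_j+i$ is protected for large $j$ and $\alpha_{k_j+i}\to\gamma_i\in\{\beta_1,\beta_2\}$. Along a diagonal subsequence, all the limits

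$$
v_i=\lim_{j\to\infty}\xi^{k_j+i}/\|\xi^{k_j}\|
$$

exist, and $\|v_0\|=1$. Put $\delta_i=v_{i+1}-v_i$. From (21), (13), (18) and (20),

$$
v_i=W_{\gamma_i}v_{i+1},\qquad 0\le\langle Bv_{i+1},v_{i+1}\rangle\le\langle Bv_i,v_i\rangle-a\|\bar x\|\,\|\delta_i\|^2. \tag{22}
$$

The first relation shows that every $v_i$ is nonzero and that $\delta_i=(\mathrm{Id}-W_{\gamma_i})v_{i+1}\ne0$. The second shows that $\delta_i\to0$. Since both matrices $\mathrm{Id}-W_{\beta_1}$ and $\mathrm{Id}-W_{\beta_2}$ are invertible, $v_i\to0$.

*Step 3: every Phase 1 ends.* Otherwise Step 2 applies with $\gamma_i=\beta_1$ for all $i$. Then $\delta_i=W_{\beta_1}\delta_{i+1}$, so every $\delta_i$ lies in the range of $W_{\beta_1}$. By (19), $W_{\beta_1}$ is diagonalizable with positive eigenvalues on that range. Hence

$$
\delta_i=\sum_{\omega>0}\omega^{-i}\delta^{(\omega)},
$$

where the $\delta^{(\omega)}$ are the eigencomponents of $\delta_0$. So $\delta_i/\|\delta_i\|$ converges. For some $i$, the pair $\delta_i,\delta_{i+1}$ therefore satisfies the test (14) of this phase strictly. The increments $\Delta_{k_j+i},\Delta_{k_j+i+1}$ then satisfy it for large $j$, a contradiction.

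*Step 4: the switch.* Let $k_j$ be the index of the second last iteration of Phase 1 in cycle $j$. Step 2 applies with $\gamma_0=\gamma_1=\beta_1$ and $\gamma_i=\beta_2$ for $i\ge2$. Passing to the limit in (14) shows that $\delta_0$ and $\delta_1$ are parallel. Since $\mathrm{Id}-W_{\beta_1}$ is invertible, $v_1$ and $v_2$ are parallel.

Thus $v_2$ is an eigenvector of $W_{\beta_1}$. Its eigenvalue is not $1$, so it exceeds $1$ by (16) and $\langle Bv_2,v_2\rangle\ge0$.

Let $W_{\beta_2}y=\omega y$ with $0\le\omega<1$. By (22) and self-adjointness,

$$
\langle y,S_{\beta_2}v_2\rangle=\omega^{i-2}\langle y,S_{\beta_2}v_i\rangle\qquad(i\ge3).
$$

The right side tends to $0$. Hence $\langle y,S_{\beta_2}v_2\rangle=0$ for every such $y$. In view of (19), this contradicts Lemma 3. ∎

### 5.3 Landing exactly on a saddle point

Call $y\in\mathbb R^n$ *tied* if, for some $i\ne j$, either

- $|y_i|=|y_j|>0$, or
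- $y_i=y_j=0$ and $|\nabla_ih(y)|=|\nabla_jh(y)|\ge\lambda$.

Call $x$ *clean* if none of its restrictions, including $x$ itself, is tied or is a saddle point.

**Proposition 2.** Let $(\lambda,\epsilon)$ be regular, and let the numbers $|A_i^Tb|$ be distinct.

(i) In each nonzero coordinate subspace, all points outside finitely many proper affine subspaces are clean.

(ii) Let $x\in\operatorname{dom}Q$ be clean. For all but finitely many $\alpha>0$, every $y\in T_\alpha(x)$ with $0<\|y\|<d$ is clean.

*Proof.* Suppose that $y$ is not clean and that its nonzero entries have distinct moduli. By Lemma 1, some restriction $y_{[J]}$ is one of the finitely many saddle points with $r\ge\epsilon$, or has a tie of the second kind. In the first case, an entry of $y$ takes one of finitely many nonzero values. In the second case, for one choice of sign,

$$
\langle A_i\pm A_j,Ay_{[J]}\rangle=\langle A_i\pm A_j,b\rangle\ne0.
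$$

In both cases $y$ satisfies one of finitely many equations

$$
\langle e,y\rangle=\rho,\qquad\rho\ne0. \tag{23}
$$

This proves (i).

Suppose that (ii) fails for infinitely many $\alpha$. Passing to an infinite subset, we may assume that the offending points $y=y(\alpha)$ share one face $(I,\sigma)$. Put $C=Q(x)$, $G=\nabla_Ih(x)+\lambda\sigma$ and $z=x_I-\alpha G$. By (11),

$$
(1-\alpha C/\|y\|)\,y=z.
$$

When $|I|\ge2$, the scalar factor is nonnegative by (12).

For distinct $i,j\in I$, the affine function $\sigma_iz_i-\sigma_jz_j$ of $\alpha$ is not identically zero. If it were, then $x_i=x_j=0$ because $x$ is not tied. From $\sigma_iz_i\ge0$ we would then get $\sigma_i\nabla_ih(x)=\sigma_j\nabla_jh(x)\le-\lambda$, which is a tie of the second kind.

After discarding finitely many $\alpha$, the nonzero entries of $y$ therefore have distinct moduli, and $z\ne0$ if $|I|\ge2$. We may assume that $y$ satisfies one fixed equation (23). Moreover $y=z+\alpha Cu$, where $u=y/\|y\|$ equals $z/\|z\|$ if $|I|\ge2$, and equals $\sigma$ if $|I|=1$.

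Suppose that $x_I$ and $G$ are linearly independent. Then (23) gives

$$
(\rho-\langle e,z\rangle)^2\,\|z\|^2=\alpha^2C^2\langle e,z\rangle^2
$$

for infinitely many $\alpha$, hence as a polynomial identity. The quadratic $\|z\|^2$ has nonreal roots, whereas the right side is zero or has only real roots. So both sides vanish identically. This forces $\rho=0$, a contradiction.

Otherwise $u$ is independent of $\alpha$ and $x_I,G\in\mathbb Ru$. Then $y=x_I+\alpha su$ for a constant $s$. Since $\rho\ne0$, we have $\langle e,u\rangle\ne0$, and (23) forces $s=0$. Thus $y=x_{[I]}$, which is clean. This is again a contradiction. ∎

### 5.4 The main result

**Theorem 4.** Let $\{x^k\}$ be generated by PPGA, PPGA_ML or PPGA_NL for problem (1), from any $x^0\in\operatorname{dom}Q$.

(i) The sequence has finite length and converges to a stationary point $x^\star$.

Suppose further that Assumption 1 holds. Let $\epsilon$ and $\lambda$ avoid the finite exceptional sets of Theorem 1. These sets do not depend on $x^0$ or on the step sizes, and $\epsilon=0$ is always allowed. Then the following hold.

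(ii) There are $c>0$ and $q\in(0,1)$ such that $\|x^k-x^\star\|\le cq^k$ for all $k$.

(iii) Let the trial steps follow the switching rule. If $\|x^\star\|<d$ and no iterate is a saddle point, then **$x^\star$ is a local minimizer of (1) with at most $\operatorname{rank}A$ nonzero entries**. The corresponding columns of $A$ are linearly independent. The minimizer is strict unless it is a 1-sparse global minimizer.

(iv) Suppose that the numbers $|A_i^Tb|$ are distinct, that $x^0$ is clean, and that

$$
Q(x^0)<\min_{\|x\|=d}Q(x). \tag{24}
$$

Then $\|x^\star\|<d$ and no iterate is a saddle point, provided that each trial step avoids a countable set determined by the current iterate.

*Proof.* Items (i) and (ii) follow from Theorems 1 and 2. Item (iii) follows from Theorem 3 and Lemma 1(iv).

For (iv), all iterates and their limit have value at most $Q(x^0)$, so their norms are less than $d$. If $x^k$ is clean, Proposition 2(ii) excludes finitely many values of $\alpha_k$. Since $\alpha_k=\eta^i\alpha_{k,0}$ for some $i$, this excludes countably many trial steps. By induction, every iterate is clean. ∎

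In particular, (iii) applies to every run that follows the rule, has an interior limit, and does not reach a stationary point in finitely many iterations. The steps excluded in (iv) can be avoided with arbitrarily small offsets.

Condition (24) holds for all large $d$ if

$$
Q(x^0)<\lambda\inf\{\|v\|_1/\|v\|:0\ne v\in\ker A\},
$$

a threshold of the kind used in [2]. Indeed, if $\|x_d\|=d\to\infty$ and $Q(x_d)\le Q(x^0)$, then $\|Ax_d\|=O(\sqrt d)$. A cluster point of $x_d/d$ would be a unit vector $v\in\ker A$ with $\lambda\|v\|_1\le Q(x^0)$.

## 6 Examples

In this section $\epsilon=0$ and the algorithm is PPGA. We use the following formula [1, Proposition 4(i)]. If the soft thresholding $z$ of $x-\alpha\nabla h(x)$ at level $\alpha\lambda$ is nonzero, then

$$
T_\alpha(x)=\min\{\|z\|+\alpha Q(x),\,d\}\;z/\|z\|. \tag{25}
$$

### 6.1 Step sizes fixed in advance do not suffice

**Proposition 3.** Let $(\lambda,0)$ be regular, and let $\bar x$ be a saddle point with $\bar\alpha\nu<1$. For every prescribed sequence $\alpha_k\in[\underline\alpha,\bar\alpha]$, some run converges to $\bar x$ although none of its iterates is a saddle point.

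*Proof.* By (25) and Lemma 1(i), $T_\alpha$ is a smooth map of the face near $\bar x$. It fixes $\bar x$, and differentiating (11) shows that its derivative there is $W_\alpha^{-1}$.

Choose a small closed ball $\mathcal O$ in the face, with center $\bar x$ and radius $\varrho$, containing no other saddle point. We may assume, uniformly in $\alpha$, that $T_\alpha$ is injective on $\mathcal O$, that its local inverse is defined on $\mathcal O$, and that $\|T_\alpha(x)-x\|\ge c\|x-\bar x\|$ there. By (13), any orbit $x^0,\dots,x^K$ in $\mathcal O$ with $Q(x^K)\ge Q(\bar x)$ satisfies

$$
\sum_{k=0}^K\|x^k-\bar x\|^2\le c_1\|x^0-\bar x\|^2, \tag{26}
$$

with $c_1$ independent of $K$.

By (7), $\langle B\bar x,\bar x\rangle=\|b\|^2>0$. So, for small $\varrho$, we have $Q((1+s)\bar x)\ge Q(\bar x)$ within $\mathcal O$. For each $K$, iterate backward from $x^K=(1+s)\bar x$. Increase $s$ from $0$ until this orbit first touches the boundary of $\mathcal O$. By (26), its initial point has distance at least $\varrho/\sqrt{c_1}$ from $\bar x$.

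A cluster point of these initial points, as $K\to\infty$, generates an orbit in $\mathcal O$ that satisfies (26) for all $K$. This orbit converges to $\bar x$, and by injectivity it never reaches $\bar x$. ∎

For a concrete case, take $A=(1,2,4)$, $b=15$, $d=\sqrt{26}$ and $\lambda$ near $5$. Assumption 1 holds. The point $\bar x=\frac{15}7(1,1,1)^T$ is stationary. For regular $\lambda$ it is a saddle point by Lemma 1(iv), and $\nu=7\lambda/15<L=21$. So for every prescribed step sequence, some run approaches this fully dense saddle point.

### 6.2 The boundary alternative occurs

Keep these data, with $\lambda=5$. Put $\mathbf 1=(1,1,1)^T$ and $\hat x=(4,3,1)^T$. Then

$$
\|\hat x\|=d,\qquad \lambda\mathbf 1+\nabla h(\hat x)=\hat x,\qquad Q(\hat x)/d=81/52>1.
$$

Near $\hat x$, formula (25) becomes $T_\alpha(x)=dz/\|z\|$ with $z=x-\alpha(\lambda\mathbf 1+\nabla h(x))$.

This map preserves the circle of radius $d$ in the plane $\Pi=\operatorname{span}\{\mathbf 1,A^T\}$. Its derivative along that circle at $\hat x$ is $(1-175\alpha/13)/(1-\alpha)\in(0,1)$. Runs from other nearby points of the circle therefore converge to $\hat x$ without reaching it, for every choice of steps.

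However, $\hat x$ is not a local minimizer. Along the great circle through $\hat x$ perpendicular to $\Pi$, the numerator of $Q$ is $40\cos s+\frac12(14\cos s-15)^2$, which has a strict local maximum at $s=0$. By the implicit function theorem on the circle in $\Pi$, the example persists for all $\lambda$ near $5$, including regular values.

### 6.3 A condition on the data is needed

Let $A=(1,1)$, $b=d=2$ and $0<\lambda<2$. The point $(1,1)^T$ is stationary, and it is a saddle point because $Q(1+s,1-s)<Q(1,1)$ for small $s\ne0$. Near it, $T_\alpha$ preserves the diagonal, with derivative $1-2\alpha\in(0,1)$ along the diagonal at that point. So the conclusion of Theorem 4(iii) fails for an interval of $\lambda$, whatever the step sizes.

## 7 Conclusions

For generic data, a deterministic switch between two step sizes strengthens the stationarity guarantee of [1] to linear convergence to a sparse local minimizer, subject to the two alternatives in Theorem 4(iii). The guarantee covers noiseless and noisy observations and both line searches. It is asymptotic: we do not estimate the constants in the rate or the time spent near saddle points, and the minimizer need not be global.
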